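\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}

\DeclareMathOperator{\conv}{conv}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FFF}{\mathcal{F}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\SSS}{\mathcal{S}^1}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Isoperimetric problem for quasi-Finsler metrics:\\ a solution by vertical projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider closed plane curves of prescribed signed area, with length measured by a nonnegative
function of direction that may be nonconvex, asymmetric and degenerate. Lokutsievskiy and Plakhov
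showed that the shortest curve bounds a rotated and dilated copy of the polar set of the unit ball.
We give a short elementary proof of this theorem, uniqueness included. As in E.~Schmidt's treatment
of the circle, the curve is projected vertically onto the expected solution. The sharp bound then
takes one line, and the equality case takes one differentiation. Convex and nonconvex metrics are
covered by the same argument.
\end{abstract}

\section{Introduction}

{\bf 1.1.} \ When the cost of an element of a plane curve depends on its direction, the cheapest
way to enclose a given area is described by a polar set. Lokutsievskiy and Plakhov \cite{LP} met
this problem in Newtonian aerodynamics, where the cost is the mean pressure on a slowly oscillating
body. This pressure can vanish on a whole arc of directions, and the unit ball of the resulting
metric can be both unbounded and nonconvex.

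Their main theorem \cite[Theorem 2]{LP} finds the optimal curve for a convex, possibly unbounded,
unit ball. All closed Lipschitz curves compete, including self-intersecting ones. The proof
obtains a minimizer by weak compactness and lower semicontinuity, determines the extremals by
Pontryagin's maximum principle, as in \cite{Ber,Lok}, and excludes multiple turns by a conjugate
point argument. The nonconvex case is then treated for convex bodies, using Blaschke's selection
theorem and modifications of the surface area measure \cite[Theorems 3 and 4]{LP}.
\vspace{2mm}

{\bf 1.2.} \ For a positive cost the answer goes back to Wulff \cite{Wulff} and Busemann
\cite{Bus}, and many proofs are known. The usual one deduces the bound from the Brunn--Minkowski
inequality (see \cite{Taylor,MS}); uniqueness requires further work \cite{FM}. Other proofs use a
volume-preserving map onto the optimal body \cite{Gromov,BM}, a Neumann problem \cite{CRS}, or, on
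the plane, a generalized Wirtinger inequality \cite{DP}. The arguments that deal with regions need
an additional step before they apply to self-intersecting curves with signed area.

The proof below needs none of these tools. It works on the given curve, without convexifying,
approximating or decomposing it, and does not assume that a minimizer exists. The lower bound uses
two inequalities only: the one that defines a polar set, and $u+v\ge2\sqrt{uv}$.
\vspace{2mm}

{\bf 1.3.} \ The closest earlier argument is Schmidt's proof of the Euclidean isoperimetric
inequality \cite{Schmidt}; see also \cite[\S1-7]{doC}. The idea of placing the curve and the
expected solution between the same two parallel lines, and of projecting the former onto the
latter, is his. For convex curves, the intermediate bound in \eqref{eq:chain} below is a classical
consequence of Bonnesen's linear form of the Brunn--Minkowski inequality \cite[\S50]{BF}, whose
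equality cases are studied in \cite{FGSS,BS}. The evaluation of the functional on the polar set is
also standard; see, e.g., \cite[\S1.2]{MS}.

We add two observations. First, the Cauchy--Schwarz inequality in Schmidt's computation can be
replaced by the definition of the polar set, and then no convexity, symmetry or strict positivity
of the metric is needed. Second, the equality case follows by differentiating that same defining
inequality along the projected curve. This replaces the Euclidean discussion of equality, which
recovers a point of the circle from its normal and so does not extend to bodies with flat sides.
We are not aware of an earlier proof along these lines for a general metric.

\section{Statement of the problem}

{\bf 2.1.} \ Fix a continuous function $\PPP\ge0$ on $\SSS=\R/2\pi\mathbb{Z}$. Write
$e_\theta=(\cos\theta,\sin\theta)$ and put
$$
\mu(re_\theta)\eqdef r\,\PPP(\theta)\quad(r\ge0),\qquad \Omega\eqdef\{n\in\R^2:\mu(n)\le1\}.
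$$
Thus $\mu$ is the Minkowski function of $\Omega$. The cost and the signed area of a closed
Lipschitz curve $\gamma(t)=(x(t),y(t))$ are
$$
\FFF(\gamma)\eqdef\int\mu(\dot y,-\dot x)\,dt,\qquad
\AAA(\gamma)\eqdef\frac12\int(x\dot y-y\dot x)\,dt=\int x\dot y\,dt=-\int y\dot x\,dt.
$$
Given $A>0$, the problem is
\begin{equation}\label{eq:problem}
\FFF(\gamma)\to\min,\qquad \AAA(\gamma)=A.
\end{equation}
We identify curves that differ by the starting point or by an orientation-preserving change of
parameter. For a convex body $B$, the curve $\partial B$ is its boundary traversed once
counterclockwise. Then $\AAA(\partial B)$ is the area $|B|$, and at unit speed
$(\dot y,-\dot x)$ is the outward unit normal.
\vspace{2mm}

{\bf 2.2.} \ The solution will be expressed through the polar set
$\Omega^\circ=\{w:\langle w,n\rangle\le1\ \ \forall n\in\Omega\}$. Since $n/\lambda\in\Omega$
whenever $\lambda>\mu(n)$, we have
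\begin{equation}\label{eq:W}
W\eqdef\Omega^\circ=(\conv\Omega)^\circ
=\{w\in\R^2:\ \langle w,n\rangle\le\mu(n)\ \text{ for all } n\in\R^2\}.
\end{equation}
This set is closed and convex, contains the origin, and lies in the disk of radius $\max\PPP$.
\vspace{2mm}

{\bf 2.3.} \ Suppose that $|W|>0$. We use two elementary properties of plane convex bodies.
\vspace{2mm}

$\bullet$ \ One can write $W=\{(p,q):a\le p\le b,\ g_-(p)\le q\le g_+(p)\}$, where $a<b$, the
function $g_-$ is convex and $g_+$ is concave. Both are continuous on $[a,b]$. On $(a,b)$ they are
locally Lipschitz and satisfy $g_-<g_+$.
\vspace{2mm}

$\bullet$ \ At all but countably many points of $\partial W$ the support line is unique.
\vspace{2mm}

Section \ref{sec:main} contains the whole solution of problem \eqref{eq:problem}. Section
\ref{sec:convex} rewrites the answer for convex $\Omega$ in the explicit form of
\cite[Theorem 2]{LP}, and Section \ref{sec:appl} applies it to bodies of least resistance.

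\section{Solution of the problem for arbitrary \texorpdfstring{$\Omega$}{Omega}}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $|W|>0$. Then every closed Lipschitz curve $\gamma$ with $\AAA(\gamma)>0$ satisfies
\begin{equation}\label{eq:iso}
\FFF(\gamma)\ \ge\ 2\sqrt{\AAA(\gamma)\,|W|},
\end{equation}
with equality if and only if $\gamma=\partial(z_0+rW)$ for some $z_0\in\R^2$ and $r>0$. Hence the
solutions of problem \eqref{eq:problem} are exactly the translates of $\sqrt{A/|W|}\;\partial W$.
\end{theorem}

\begin{proof}
Both sides of \eqref{eq:iso} are invariant under translations of $\gamma$ and homogeneous of degree
one under dilations. Since $\AAA(\gamma)>0$, the function $x(t)$ is not constant, so we may assume
that its range is the segment $[a,b]$ from 2.3. Parametrize $\gamma$ by arc length $t\in[0,l]$ so
that $x(0)=x(l)=a$, and choose $\tau$ with $x(\tau)=b$.
\vspace{2mm}

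(a) {\it The inequality.} Put
$$
\eta(t)\eqdef
\begin{cases}
g_-(x(t)), & 0\le t\le\tau,\\
g_+(x(t)), & \tau<t\le l.
\end{cases}
$$
Then $(x(t),\eta(t))\in W$ for all $t$. The substitution $p=x(t)$, which does not require $x$ to be
monotone, gives
$$
-\int_0^l\eta\dot x\,dt=-\int_a^b g_-(p)\,dp-\int_b^a g_+(p)\,dp=|W|.
$$
Applying \eqref{eq:W} with $w=(x,\eta)$ and $n=(\dot y,-\dot x)$, we get
\begin{equation}\label{eq:chain}
\FFF(\gamma)\ \ge\ \int_0^l(x\dot y-\eta\dot x)\,dt\ =\ \AAA(\gamma)+|W|\ \ge\
2\sqrt{\AAA(\gamma)\,|W|}.
\end{equation}

(b) {\it Equality holds for $\gamma=\partial W$.} Let $w\in\partial W$. The continuous nonnegative
function $\PPP(\theta)-\langle w,e_\theta\rangle$ vanishes at some $\theta$, since otherwise $W$
would contain a disk centered at $w$. By \eqref{eq:W}, this $e_\theta$ is the outward normal of a
support line to $W$ at $w$. For $w=\gamma(t)$ and almost every $t$, the only such normal is
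$(\dot y,-\dot x)$. Thus $\mu(\dot y,-\dot x)=x\dot y-y\dot x$ almost everywhere, and
\begin{equation}\label{eq:value}
\FFF(\partial W)=2|W|.
\end{equation}

(c) {\it Uniqueness.} Suppose that both inequalities in \eqref{eq:chain} are equalities. Then
$\AAA(\gamma)=|W|$, and $\mu(\dot y,-\dot x)=x\dot y-\eta\dot x$ almost everywhere. So, by
\eqref{eq:W}, for almost every $t$
\begin{equation}\label{eq:max}
p\,\dot y(t)-q\,\dot x(t)\ \le\ x(t)\dot y(t)-\eta(t)\dot x(t)\qquad\text{for all }(p,q)\in W.
\end{equation}
Take $t\in(0,l)$ at which \eqref{eq:max} holds and $\dot x^2+\dot y^2=1$.

If $x(t)$ is $a$ or $b$, then $t$ is an extremum point of $x$, so $\dot x=0$. Now \eqref{eq:max}
gives $\dot y=-1$ when $x=a$, and $\dot y=1$ when $x=b$.

If $a<x(t)<b$, then $\dot x\ne0$: otherwise \eqref{eq:max}, with $p$ on both sides of $x(t)$, would
give $\dot y=0$ as well. Taking $p=x(t)$ and $q=g_\pm(p)$ in \eqref{eq:max}, we find that
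$\dot x>0$ for $t<\tau$ and $\dot x<0$ for $t>\tau$.

Therefore $x$ is monotone on $[0,\tau]$ and on $[\tau,l]$, and the set $\{t:a<x(t)<b\}$ consists of
two intervals $J_-\subset(0,\tau)$ and $J_+\subset(\tau,l)$. On each of them $\eta$ is locally
Lipschitz. By \eqref{eq:max}, the function $s\mapsto x(s)\dot y(t)-\eta(s)\dot x(t)$ has a maximum
at $s=t$. Differentiating it there, we obtain
$$
\dot x\,(\dot y-\dot\eta)=0\qquad\text{almost everywhere on }J_\pm.
$$
Since $\dot x\neq0$, it follows that $y=\eta+c_\pm$ on $J_\pm$ for some constants $c_\pm$. Outside
these intervals $\dot x=0$ almost everywhere, so
$$
|W|=\AAA(\gamma)=-\int_0^l y\dot x\,dt=|W|+(c_+-c_-)(b-a).
$$
Hence $c_+=c_-$, and after a vertical translation both constants are zero. The closed curve
$\gamma$ now runs to the right along the graph of $g_-$, up the line $x=b$, to the left along the
graph of $g_+$, and down the line $x=a$, where the vertical pieces may reduce to points. That is,
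$\gamma=\partial W$.
\end{proof}

\section{The case of convex \texorpdfstring{$\Omega$}{Omega}}\label{sec:convex}

Every closed convex set with the origin in its interior is of the form $\Omega$, because its
Minkowski function is finite and convex, hence continuous. The following statement is the main
theorem of \cite{LP}. As there, we identify $\R^2$ with $\mathbb{C}$ and write
$\Omega_1=e^{i\pi/2}\Omega$, so that $\FFF(\gamma)=\int\mu_{\Omega_1}(\dot x,\dot y)\,dt$, where
$\mu_{\Omega_1}$ is the Minkowski function of $\Omega_1$.

\begin{theorem}\label{thm:convex}
Let $\Omega_1$ be convex and different from the plane, a half-plane and a strip. Then problem
\eqref{eq:problem} has a solution, unique up to translation. It is obtained by turning
$\partial\Omega_1^\circ$ clockwise through $\pi/2$ and dilating it by $\sqrt{A/|\Omega_1^\circ|}$.
Explicitly,
\begin{equation}\label{eq:explicit}
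\gamma(\theta)=z_0+\sqrt{\frac{A}{|\Omega_1^\circ|}}\,\big(\PPP(\theta)+i\PPP'(\theta)\big)e^{i\theta},
\qquad
|\Omega_1^\circ|=|\Omega^\circ|=\frac12\int_{\SSS}\PPP\,(\PPP+\PPP'').
\end{equation}
Here $\PPP'(\theta)$ runs over the segment $[\PPP'_-(\theta),\PPP'_+(\theta)]$ between the
one-sided derivatives, and the distribution $\PPP+\PPP''$ is a nonnegative measure.
\end{theorem}

\begin{proof}
The set $\Omega$ is closed, convex and contains $0$, so $\Omega=\Omega^{\circ\circ}=W^\circ$. If
$|W|=0$, then $W$ is $\{0\}$ or a segment containing $0$, and $\Omega$ is the plane, a half-plane
or a strip. Thus $|W|>0$ and Theorem~\ref{thm:main} applies. Since $W=e^{-i\pi/2}\Omega_1^\circ$,
only \eqref{eq:explicit} remains. These are the standard formulas for a convex body in terms of its
support function; we verify them for completeness.

Fix $\theta$ and let $e_\theta^\perp=e_{\theta+\pi/2}$. The function
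$h(s)=\mu(e_\theta+se_\theta^\perp)=\sqrt{1+s^2}\,\PPP(\theta+\arctan s)$ is convex, so the
derivatives $\PPP'_\pm(\theta)=h'_\pm(0)$ exist and $\PPP'_-\le\PPP'_+$. A point
$w=\PPP(\theta)e_\theta+pe_\theta^\perp$ lies in $W$ iff the function $\mu-\langle w,\cdot\rangle$,
which vanishes at $e_\theta$, has a minimum there. By convexity a local minimum suffices, and by
homogeneity it can be tested on the line $e_\theta+\R e_\theta^\perp$. So $w\in W$ iff $h(s)-ps$ is
minimal at $s=0$, that is, iff $\PPP'_-(\theta)\le p\le\PPP'_+(\theta)$. These points $w$ form the
intersection of $W$ with its support line with normal $e_\theta$, which proves the first formula.

Let $\nu$ be the image on $\SSS$ of the length measure on $\partial W$ under the normal angle. The
point $z(\theta)=(\PPP(\theta)+i\PPP'_+(\theta))e^{i\theta}$ is the last point of $\partial W$ with
normal $e_\theta$, and the unit tangent corresponding to this normal is $ie^{i\theta}$. Hence
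$z(\beta)-z(\alpha)=\int_{(\alpha,\beta]}ie^{i\theta}\,d\nu$, that is, $z'=ie^{i\theta}\nu$ as
distributions. On the other hand, $\PPP$ is Lipschitz because $\mu$ is convex, and differentiating
the definition of $z$ gives $z'=ie^{i\theta}(\PPP+\PPP'')$. So $\nu=\PPP+\PPP''$, and
\eqref{eq:value} becomes $2|W|=\int\PPP\,d\nu$, which is the second formula.
\end{proof}

\section{Application to bodies of least resistance}\label{sec:appl}

{\bf 5.1.} \ In the model of \cite{LP}, the mean resistance of a convex body $B$ is
$\FFF(\partial B)$. The nonconvex case is solved there under the assumption that $\PPP>0$ on an
interval longer than $\pi$. This is the same as our assumption $|W|>0$.

\begin{corollary}\label{cor}
One has $|W|>0$ if and only if $\PPP>0$ on an interval longer than $\pi$. In this case the least
resistance of a convex body of area $A$ is $2\sqrt{A|W|}$, and it is attained exactly at the
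translates of $\sqrt{A/|W|}\,(\conv\Omega)^\circ$. Neither the minimum nor the minimizers change
when $\mu$ is replaced by the Minkowski function of $\conv\Omega$.
\end{corollary}

\begin{proof}
If $W$ contains the disk of radius $\varepsilon>0$ centered at $w$, then
$\PPP(\theta)\ge\langle w,e_\theta\rangle+\varepsilon$, and the right-hand side is positive on an
interval longer than $\pi$. Conversely, let $\PPP(\theta)\ge c>0$ for
$|\theta-\theta_0|\le\pi/2+\delta$, with $\delta>0$ small. Every point $w$ of the sector
$\{re_\varphi:0\le r\le c,\ |\varphi-\theta_0|\le\delta\}$ satisfies
$\langle w,e_\theta\rangle\le c$ for these $\theta$, and $\langle w,e_\theta\rangle\le0$ for all
other $\theta\in\SSS$. So the sector lies in $W$, and $|W|>0$.

The remaining claims follow from Theorem \ref{thm:main}, since the optimal curves bound convex
bodies, and $\Omega$ and $\conv\Omega$ have the same polar set.
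\end{proof}

{\bf 5.2.} \ If the rotation angle of the body has a probability density $f$, the mean pressure is
$$
\PPP(\theta)=\int_{-\pi}^{\pi}\max\{\cos(\theta+\psi),0\}^3\,f(\psi)\,d\psi.
$$
It is positive on the interval $|\theta+\psi|<\pi/2$ for every $\psi$ in the support of the measure
$f\,d\psi$. This support is infinite, so it contains two distinct points that are not antipodal.
The two corresponding intervals together form an interval longer than $\pi$. Hence Corollary
\ref{cor} applies to every density $f$.

\begin{remark}
The study of the corners of the optimal body in \cite[Section 5]{LP} starts from its description as
$(\conv\Omega)^\circ$ and proceeds by examining the sign of $\PPP+\PPP''$. That study does not
depend on how the description is proved, and we do not repeat it.
\end{remark}

\section{Conclusion}

Once a closed curve is scaled to the width of $W=\Omega^\circ$, vertical projection onto
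$\partial W$ shows that its cost is at least its signed area plus the area of $W$. This estimate
yields the sharp isoperimetric inequality. Its equality case forces the curve to follow the lower
and upper boundaries of $W$, each exactly once. Existence, uniqueness and the passage to
$\conv\Omega$ thus all come from the single proof in Section \ref{sec:main}.

\end{document}
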